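\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,thm-restate}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\gS}{\mathcal{S}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{QA-Calibration Guarantees by Leaving One Bin Out}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A confidence score attached to a language model's answer is most useful when it is calibrated within each group of related questions. Manggala et al.\ obtain a distribution-free guarantee of this kind for QA binning, a method that uses the same data to place bins and to estimate their accuracies. Their proof controls this reuse through the conditional densities and the Markov property of order statistics. We give a proof that needs neither. If the points inside a bin are deleted, the remaining points still determine the bin, so the deleted points can be treated as a holdout set. Hoeffding's inequality and one union bound then give the guarantee with its original constants. We also show that the assumption on proxy labels has to be imposed within each group.
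\end{abstract}

\section{Introduction}
Question-answering (QA) systems often report a confidence with each answer. Such scores can be accurate overall and misleading on a particular topic. \citet{manggala2025} therefore ask for calibration within every group of a fixed partition of the QA pairs. Their method, QA binning, sorts the scores of each group, cuts them into bins of about $b$ points, and reports the mean label of each bin. Their main result (Theorem~3.1 there) bounds the error of all reported values at once.

For a bin fixed in advance, such a bound is Hoeffding's inequality. The difficulty is that the bin edges come from the same sample as the labels being averaged. The simplest treatment known to us is that of \citet{gupta2021}, which \citet{manggala2025} invoke. It finds the conditional density of the scores between two order statistics, extends this to conditioning on all bin edges, and transfers the resulting independence from scores to labels.

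We never condition on the bin edges. Instead we fix a set $I$ of indices and ask whether these are the points inside a given bin. The points outside $I$ determine one interval, and the answer is yes exactly when all points of $I$ fall in it. In that case the interval is the bin. Since the interval is independent of the points in $I$, Hoeffding's inequality applies directly. Exactly one set $I$ gets the answer yes, so summing over $I$ costs nothing.

\medskip
\noindent\textbf{Our Contributions:}
\begin{enumerate}
\item We give a short proof of the QA-calibration guarantee, for the same algorithm and with the same bound (Theorem~\ref{main}). Its only cited ingredient is Hoeffding's inequality. It does not require the scores to have a density or the proxy labels to be binary.
\item We correct one hypothesis. The published definition of label misspecification averages over groups, whereas the published proof uses it inside each group. The guarantee for the true label is false under the averaged definition (Example~\ref{ex}). We prove it under the groupwise definition, and we prove the guarantee for the proxy label with no misspecification assumption.
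\end{enumerate}

\section{Defining the Guarantee}
\subsection{Notation}
Let $(Q,A)$ be a random QA pair, with confidence score $H\in[0,1]$, correctness label $Y\in\{0,1\}$ and proxy label $\tilde Y\in[0,1]$. When true labels are available, $\tilde Y=Y$. A fixed map $\beta$ assigns the pair to a group $S=\beta(Q,A)$ in a finite set $\gS$. The calibration data $\tilde D=\{(S_i,H_i,\tilde Y_i)\}_{i\in[N]}$ are i.i.d.\ copies of $(S,H,\tilde Y)$, and $n_s$ is the number of points in group $s$.

Given $n$ scores, we write $H_{(1)}\le\dots\le H_{(n)}$ for their sorted values, and we set $H_{(0)}=0$ and $H_{(n+1)}=1$. A calibrator is a function $g:\gS\times[0,1]\to[0,1]$, learned from $\tilde D$, that takes finitely many values.

\begin{definition}[Conditional QA-calibration; \citealp{manggala2025}]
A calibrator $g$ is $(\epsilon,\alpha)$-conditionally QA calibrated for a label $T\in\{Y,\tilde Y\}$ if, with probability at least $1-\alpha$ over $\tilde D$,
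\[
\bigl|\E[T\mid S=s,\ g(S,H)=p]-p\bigr|\le\epsilon
\]
for every pair $(s,p)$ whose conditioning event has positive probability. The expectation is over a fresh QA pair, with $g$ held fixed.
\end{definition}

\subsection{Groupwise Instead of Average Misspecification}
Definition~3.2 of \citet{manggala2025} calls a proxy misspecified by $\nu$ when $|\E[\tilde Y-Y\mid H]|\le\nu$. This lets errors in different groups cancel.

\begin{example}\label{ex}
Let $S$ be a fair bit, let $H$ be uniform on $[0,1]$ and independent of $S$, and put $Y=S$ and $\tilde Y=1-S$. Then $\E[\tilde Y-Y\mid H]=0$, so the condition above holds with $\nu=0$. Every average of proxy labels in group $s$ equals $1-s$, while the accuracy in that group is $s$. Thus QA binning always has error $1$. Yet for $N=1000$, $b=100$, $\alpha=0.1$ and $\nu=0$, the published bound is below $0.17$.
\end{example}

The published proof applies the condition to the distribution given $S=s$, for each $s$. We state it in that form.

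\begin{definition}[Misspecified proxy]\label{def:nu}
The proxy has misspecification at most $\nu$ if $|\E[\tilde Y-Y\mid S,H]|\le\nu$ almost surely.
\end{definition}

The two conditions agree when there is one group, and both hold with $\nu=0$ when $\tilde Y=Y$.

\section{Establishing Posthoc QA-calibration}\label{sec:main}
\subsection{The Method: QA binning}
Algorithm~\ref{alg} collects the steps of QA binning that the guarantee concerns. Inside each group it runs the uniform-mass binning procedure of \citet{gupta2021}. As in the original, a point that serves as a bin edge enters no average.

\begin{algorithm}[ht]
\caption{QA binning \citep{manggala2025}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data $\tilde D$ and an integer $b\ge2$, with $n_s\ge b$ for all $s\in\gS$
\ENSURE Calibrator $g$
\FOR{$s\in\gS$}
\STATE Sort the scores of group $s$ as $H_{(1)},\dots,H_{(n_s)}$
\STATE $B_s\leftarrow\lfloor n_s/b\rfloor$, and $k_j\leftarrow\lceil j(n_s+1)/B_s\rceil$ for $j=0,\dots,B_s$
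\FOR{$j=1,\dots,B_s$}
\STATE $C_{s,j}\leftarrow[H_{(k_{j-1})},H_{(k_j)})$
\STATE $\hat p_{s,j}\leftarrow$ mean proxy label of the points ranked $k_{j-1}+1,\dots,k_j-1$ in group $s$
\STATE $g(s,h)\leftarrow\hat p_{s,j}$ for all $h\in C_{s,j}$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Distribution-free Analysis by Leaving One Bin Out}
The guarantee assumes that the scores are distinct. We take this to mean almost surely distinct, or equivalently that $H$ has no atoms.\footnote{Conditioning on distinctness would not suffice. Take one group, $N=b$ and $\tilde Y=Y$. With probability $0.9$ let $(H,Y)=(1/2,0)$, and otherwise let $H$ be uniform and $Y=1$. Whenever the scores are distinct, the single bin reports at least $1-1/N$, although its accuracy is $0.1$.} This is weaker than the existence of a density, which the lemmas behind the original proof assume. It also makes the value of $g$ at $h=1$ irrelevant.

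\begin{restatable}[QA-calibration guarantee]{theorem}{maintheorem}\label{main}
Let $b\ge2$ and $\alpha\in(0,1)$, and suppose the scores are almost surely distinct. Put
\[
t=\sqrt{\frac{\log\bigl(2N/(b\alpha)\bigr)}{2(b-1)}}.
\]
Conditionally on $n_s\ge b$ for all $s\in\gS$, or on any particular such counts, the output of Algorithm~\ref{alg} is
\begin{enumerate}
\item[(a)] $(t,\alpha)$-conditionally QA calibrated for $\tilde Y$, and
\item[(b)] $(t+\nu,\alpha)$-conditionally QA calibrated for $Y$, if the proxy has misspecification at most $\nu$.
\end{enumerate}
\end{restatable}

Appendix~\ref{app} contains the whole proof.

\medskip
\noindent\textbf{Applying Theorem~\ref{main} to True and Fitted Labels.} With true labels, $\nu=0$. The second method of \citet{manggala2025}, scaling QA binning, fits a scaler on one part of the data and uses its fitted values as proxy labels on the other part. Given the first part, the proxy is a fixed $[0,1]$-valued function of $(S,H)$. The theorem then applies with $N$ the size of the second part and $\nu$ the misspecification of the fitted scaler.

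\medskip
\noindent\textbf{Applying Theorem~\ref{main} to Tied Scores.} Ties can be removed by randomization, as in \citet{gupta2021}. Fix $\delta>0$, and replace every training and test score by $(H+\delta U)/(1+\delta)$, with a fresh independent $U$ uniform on $[0,1]$. The new score has no atoms. Definition~\ref{def:nu} still holds by the tower property, because $\E[\tilde Y-Y\mid S,H,U]=\E[\tilde Y-Y\mid S,H]$. The randomized calibrator therefore satisfies the same bounds for every score distribution.

\section{Related Work}
\noindent\textbf{Guarantees for Histogram Binning.} Histogram binning is due to \citet{zadrozny2001}. \citet{kumar2019} and \citet{gupta2020} analyze binning with edges taken from a separate sample, as do \citet{viti2026} for segmentation. The work closest to ours is \citet{gupta2021}, which removes the split. Their Lemma~1 identifies the conditional density of the unordered scores between two order statistics, and their Lemma~2 does so given all bin edges. For scores with a density and binary labels, the bound in our Lemma~\ref{lem} is a step of their analysis. Our proof of it makes both density lemmas and the transfer from scores to labels unnecessary. \citet{sun2023} add sharpness bounds, again for scores with a density.

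\medskip
\noindent\textbf{Binning within Groups.} \citet{gupta2022} bin separately for each predicted class and prove a bound of the form in Theorem~\ref{main}(a). \citet{manggala2025} treat QA groups and proxy labels. They first prove a one-group theorem, then divide $\alpha$ among the groups in proportion to their numbers of bins and take a second union bound. We take one union bound over all bins.

\medskip
\noindent\textbf{Origins of the Argument.} That the points between two order statistics behave like an independent sample is classical \citep{arnold2008}, and \citet{tukey1947} already studied blocks cut out by sample points without assuming a density. Treating the points that do not determine an output as a holdout set is the idea of sample compression \citep{littlestone1986}, where a union bound over index sets costs a binomial coefficient. Splitting instead into disjoint events, one per index set, whose probabilities sum to one is a device used by \citet{campi2008}. It also resembles the usual proof of the strong Markov property in discrete time. We claim none of these ideas as new. Our contribution is the proof obtained by applying them to the points inside one bin.

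\section{Conclusions}
Reusing the data in QA binning is harmless because each bin can be recovered from the points that it does not average. This observation reduces the QA-calibration guarantee to Hoeffding's inequality on a fixed interval.

\medskip
\noindent\textbf{Limitations.} We simplify the proof and do not improve the bound. As in the original theorem, $\beta$ and $b$ must be chosen independently of the calibration data. The argument does not cover bins whose edges depend on the labels.

\appendix
\section{Proofs for Section~\ref{sec:main}}\label{app}
We use the inequality of \citet{hoeffding1963}: for $t>0$, the average of $m$ independent $[0,1]$-valued random variables with mean $\mu$ differs from $\mu$ by more than $t$ with probability at most $2e^{-2mt^2}$.

\begin{lemma}[Leaving one bin out]\label{lem}
Let $(H_i,T_i)_{i\in[n]}$ be i.i.d.\ copies of $(H,T)\in[0,1]^2$, where $H$ has no atoms. For an interval $C$, let $\mu(C)=\E[T\mid H\in C]$, with $\mu(C)=0$ if $\sP(H\in C)=0$. Fix integers $\ell\ge0$ and $m\ge1$ with $\ell+m\le n$. Let $\hat p$ be the mean label of the points whose scores have ranks $\ell+1,\dots,\ell+m$, and let $\hat C=[H_{(\ell)},H_{(\ell+m+1)})$. Then for every $t>0$,
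\[
\sP\bigl(|\hat p-\mu(\hat C)|>t\bigr)\le2e^{-2mt^2}.
\]
\end{lemma}

\begin{proof}
Fix a set $I\subseteq[n]$ of size $m$, and let $\bar T_I=\frac1m\sum_{i\in I}T_i$. For every nonrandom interval $C$,
\begin{equation}\label{eq:fixed}
\sP\bigl(H_i\in C\ \ \forall i\in I,\quad|\bar T_I-\mu(C)|>t\bigr)
\le2e^{-2mt^2}\,\sP\bigl(H_i\in C\ \ \forall i\in I\bigr).
\end{equation}
Indeed, the event on the right restricts each point separately. Given this event, the $m$ labels are independent with mean $\mu(C)$, so Hoeffding's inequality applies. If the event is null, both sides vanish.

Now delete the points in $I$, sort the remaining scores as $H'_{(1)},\dots,H'_{(n-m)}$, and put
\[
C_I=[H'_{(\ell)},H'_{(\ell+1)}),\qquad\text{where }H'_{(0)}=0\text{ and }H'_{(n-m+1)}=1.
\]
This interval is independent of the points in $I$. Integrating over the remaining points shows that \eqref{eq:fixed} also holds with $C=C_I$.

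Almost surely, all scores are distinct and less than $1$. A deleted score then lies in $C_I$ if and only if exactly $\ell$ remaining scores are below it. So all deleted scores lie in $C_I$ if and only if $I$ is the set $\hat I$ of indices ranked $\ell+1,\dots,\ell+m$. In that case $C_I=\hat C$ and $\bar T_I=\hat p$. Thus \eqref{eq:fixed} with $C=C_I$ reads
\[
\sP\bigl(\hat I=I,\quad|\hat p-\mu(\hat C)|>t\bigr)\le2e^{-2mt^2}\,\sP(\hat I=I).
\]
Sum over $I$ and use $\sum_I\sP(\hat I=I)=1$.
\end{proof}

\maintheorem*

\begin{proof}
It suffices to prove the claims given any possible values of $S_1,\dots,S_N$ with all $n_s\ge b$. The bin counts $B_s$ and the ranks $k_j$ are then fixed. The points of group $s$ are i.i.d.\ from the law of $(H,\tilde Y)$ given $S=s$, under which $H$ has no atoms. Write $\mu_s(C)=\E[\tilde Y\mid S=s,\,H\in C]$, again with value $0$ on null intervals.

Since $(n_s+1)/B_s>b$ and $b$ is an integer, $k_j-k_{j-1}\ge b$. Apply Lemma~\ref{lem} to group $s$, with $\ell=k_{j-1}$ and $m=k_j-k_{j-1}-1\ge b-1$:
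\[
\sP\bigl(|\hat p_{s,j}-\mu_s(C_{s,j})|>t\bigr)\le2e^{-2(b-1)t^2}=\frac{b\alpha}{N}.
\]
There are $\sum_sB_s\le N/b$ bins. So with probability at least $1-\alpha$, every bin satisfies $|\hat p_{s,j}-\mu_s(C_{s,j})|\le t$.

Fix such a dataset, and an event $F=\{S=s,\ g(S,H)=p\}$ of positive probability. Up to a null set, $F$ is the disjoint union of the events $\{S=s,\,H\in C_{s,j}\}$ over those $j$ with $\hat p_{s,j}=p$. Hence $\E[\tilde Y\mid F]$ is a weighted average of numbers within $t$ of $p$, which proves (a). Since $F$ is determined by $(S,H)$, Definition~\ref{def:nu} gives $|\E[\tilde Y-Y\mid F]|\le\nu$, which proves (b).
\end{proof}

\end{document}
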